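# Jittering with signed noise densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jittering makes mixed data continuous by adding noise to the discrete variables. Because a noise density is nonnegative, the method is limited to second-order accuracy. We show that this limit disappears when the observations are jittered jointly. The noise density may then take negative values, and the output is still an *iid* sample, up to an exponentially small error in total variation. We determine the exact fraction of the sample that can be retained and the order of the number of observations needed per cell. Noise of arbitrarily high order can be fully efficient. As a consequence, every estimator for smooth continuous densities can be run on rounded data, with an additional error that is either unavoidable or negligible.

## 1 Introduction

Most nonparametric procedures are designed for continuous data, whereas many data sets contain discrete or rounded variables. Jittering bridges the gap by adding noise with density $\eta$ to these variables. The jittered observations are *iid* with a Lebesgue density $f_\eta$, so every procedure applies to them, together with its theory, once $f_\eta$ is taken as the target. Nagler (2018) gave conditions under which $f_\eta$ agrees with the mixed density on the lattice, and left the choice of noise open. Nagler (2017) proved that one jittering estimator is rate-optimal and can be fully efficient, and suggested that others behave similarly.

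There is an obstacle when the discrete variables have many levels with smoothly varying probabilities, as in Hall and Titterington (1987) and Norets and Pelenis (2018). Then $f_\eta$ should be close to the underlying density and just as smooth. No noise distribution achieves this beyond second order, for the same reason that higher-order kernels must take negative values. A linear estimator can be repaired with negative weights (see, e.g., Hall and Wand, 1996). But a weighted data set is not a sample, and the theory of a general procedure says nothing about it.

This article shows that negative noise densities can be sampled. Suppose that $\eta$ is a signed function whose range divides the sample space into $V$ cells.

1. From $n$ observations one can generate $\lfloor\alpha n\rfloor$ *iid* draws from $f_\eta$, up to an error $CVe^{-cn/V}$, whenever $\alpha<1/\rho$. Here $\rho$ is an explicit squared operator norm. The data distribution is unknown and need not be smooth (Theorem 1).
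2. The fraction $1/\rho$ is optimal (Theorem 2), and an order of $\ln V$ observations per cell is necessary (Theorem 3).
3. There are interpolating noise densities of every order with $\rho=1$ (Corollary 1).
4. For data rounded to mesh $\delta$ from a $\beta$-smooth density, one scheme makes *all* continuous estimators valid, up to an error of order $\delta^\beta$ and a negligible term. This is the best possible order, while independent jitter cannot do better than $\delta^2$ (Theorems 4 and 5).

Several lines of work are related. In the theory of asymptotic equivalence, binned data are made continuous by uniform or triangular jitter (Carter, 2002; Brown et al., 2004), which exploits at most two derivatives. Lou et al. (2024) use signed kernels for reductions between statistical models. They treat one observation at a time, so the negative part must be small. Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005) simulate non-monotone functions of an unknown probability exactly, but spend several observations on each output. Mu et al. (2021) compare large samples from two-point experiments. For fixed $V$, the constant $1/\rho$ is what local asymptotic normality suggests. A Gaussian approximation, however, makes a polynomial error in every cell, and these errors accumulate. We use instead that high powers of a polynomial can have essentially positive coefficients, a classical phenomenon (see De Angelis, 2003; Michelen and Sahasrabudhe, 2020). To our knowledge, no sampling theorem of the present kind was known.

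Section 2 introduces the construction and the assumptions. Section 3 contains the general results, and Section 4 specializes them to additive noise. Section 5 treats rounded data, and Section 6 concludes. All proofs are in Appendix A.

## 2 The jittering scheme

Let $\mathcal D=\prod_{j=1}^d[0,L_j)$ with $L_j\in\mathbb N$, and let $V$ be its volume. Distances are measured in the maximum norm, either in the ordinary way or periodically. The $V$ unit cubes with integer corners are called *cells*. We observe *iid* copies $W_1,\dots,W_n$ of a random vector with unknown law $P$ on $\mathcal D$. The main example is $W=(Z,X)$ with $p$ discrete and $q$ continuous components, $d=p+q$.

A *signed noise density* is a real function $\eta(y\mid w)$ on $\mathcal D^2$ with $\int\eta(y\mid w)\,dy=1$. Put
$$
f_\eta(y)=\int\eta(y\mid w)\,dP(w),\qquad \eta^*\phi(w)=\int\phi(y)\eta(y\mid w)\,dy .
$$
We scale the axes so that the noise has range of order one, and impose the following conditions for some $\Lambda\in\mathbb N$.

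**Assumptions.**

- *E1:* $|\eta|\le\Lambda$, and $\eta$ is $\Lambda$-Lipschitz in each argument.
- *E2:* $\eta(y\mid w)=0$ if $\|y-w\|\ge\Lambda$.
- *A1:* Every cell has $P$-probability at most $\Lambda/V$.
- *A2:* $f_\eta\ge1/(\Lambda V)$ on $\mathcal D$.

**Definition 1.** *A jittering scheme is a Markov kernel $T$ from $\mathcal D^n$ to $\mathcal D^m$ that does not depend on $P$. Its error is*
$$
e(T,P)=\|TP^{\otimes n}-f_\eta^{\otimes m}\|_{\mathrm{TV}},
$$
*where $\|\cdot\|_{\mathrm{TV}}$ is the largest difference over all events.*

If $\eta\ge0$, ordinary jittering has $m=n$ and no error. In general, the possible values of $m/n$ are governed by
$$
\rho(P)=\sup_{\phi}\frac{\int(\eta^*\phi)^2\,dP}{\int\phi^2f_\eta},
$$
where $\phi$ ranges over the nonzero square-integrable functions. Taking $\phi=1$ shows that $\rho(P)\ge1$, and Jensen's inequality gives equality if $\eta\ge0$. When $\rho(P)>1$, it is the largest factor by which $\eta$ increases the Fisher information of a one-dimensional submodel through $P$.

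The scheme is built from an operation on counts. Let $A$ be a real $l\times k$ matrix with columns $a_1,\dots,a_k$. For $N\in\mathbb N_0^k$, define $q_N$ by
$$
G_N(s)=\prod_{u=1}^k\{1+a_u^\top(s-\mathbf 1)\}^{N_u}=\sum_{j\in\mathbb N_0^l}q_N(j)s^j. \tag{1}
$$
Suppose for a moment that each of the $N_u$ observations in category $u$ could be sent to category $v$ with "probability" $A_{vu}$, and deleted otherwise. Then $q_N$ would be the law of the new counts. It sums to one, but may have negative entries. Let $M_A(\cdot\mid N)$ be the probability distribution proportional to $\max(q_N,0)$.

Write $\mathrm{Poi}(\mu)$ for the law of independent Poisson variables with mean vector $\mu$, and put
$$
\Sigma(A,\mu)=\operatorname{diag}(A\mu)-A\operatorname{diag}(\mu)A^\top .
$$

**Lemma 1.** *Let $\Gamma\ge1$ and $\gamma>0$. There are $c,C>0$, depending only on $\Gamma$ and $\gamma$, with the following property. If $k,l\le\Gamma$, $|A_{vu}|\le\Gamma$, $\mu\in[0,\Gamma]^k$, and $\Sigma(A,\mu)\succeq\gamma I$, then for all $\nu>0$,*
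$$
\|M_A\,\mathrm{Poi}(\nu\mu)-\mathrm{Poi}(\nu A\mu)\|_{\mathrm{TV}}\le Ce^{-c\nu}.
$$

**Remark 1.** For $A=(1/2,-1/4)$ and $N=(3,1)$, we get $q_N=(5,14,12,2,-1)/32$. One factor in (1) has negative mass $1/4$, but the product has negative mass only $1/32$. The randomness in the positive factors absorbs the negative one. This cannot happen if observations are jittered separately.

## 3 Analysis in the general setting

### 3.1 Sampling from a signed noise density

Our main result applies Lemma 1 on overlapping blocks of cells.

**Theorem 1.** *Let $\alpha,\epsilon\in(0,1)$, and let $\eta$ satisfy E1–E2. For every $n$ there is a scheme $T_n$ with $m=\lfloor\alpha n\rfloor$ outputs such that*
$$
e(T_n,P)\le CV\exp(-cn/V)
$$
*for every $P$ that satisfies A1–A2 and $\alpha\rho(P)\le1-\epsilon$. The constants $c,C>0$ depend only on $d,\Lambda,\alpha,\epsilon$.*

**Remark 2.** The number of cells may be of order $n/\ln n$. The target $f_\eta$ is a fixed linear image of $P$, and not an estimate. Hence levels of tests, coverage probabilities, and limit laws that hold for samples from $f_\eta$ hold for the output, up to the stated error.

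### 3.2 Optimal efficiency

The next result shows that no scheme retains a larger share of the sample. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let $(\mathcal D_n,\eta_n,P_n)$ satisfy E1–E2 and A1–A2 with fixed $d$ and $\Lambda$. Suppose that $V_n=o(n)$ and $\rho(P_n)\to\rho$, and let $1/\rho<\alpha\le1$. Then there are distributions $P_n'$ with $\|dP_n'/dP_n-1\|_\infty\to0$ such that all schemes with $\lfloor\alpha n\rfloor$ outputs satisfy*
$$
\liminf_{n\to\infty}\ \max\{e(T_n,P_n),e(T_n,P_n')\}\ge\Phi(\sqrt{\alpha\rho}/2)-\Phi(1/2)>0 .
$$

We therefore call $1/\rho$ the *efficiency* of the noise density.

## 4 A closer look at additive noise

Let $\mathcal D=[0,L)^d$ be periodic, with $L\to\infty$. The first $p$ components of $W$ are integers. The law of $W$ has a density $f$ with respect to the product of counting and Lebesgue measure, which we denote by $dw$. We take $\eta(y\mid w)=\eta(y-w)$ for a fixed function $\eta$ on $\mathbb R^d$.

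**Assumptions.**

- *E3:* $\eta$ is Lipschitz with compact support, and $\int_{\mathbb Z^p\times\mathbb R^q}\eta(y-w)\,dw=1$ for all $y\in\mathbb R^d$.

### 4.1 Asymptotic efficiency

A sequence of densities $f_n$ is *slowly varying* if $Vf_n$ is bounded away from zero and infinity, and $f_n(w)/f_n(w')\to1$ uniformly over pairs within any fixed distance. Let $\hat\eta(\omega)=\int e^{-i\omega^\top y}\eta(y)\,dy$.

**Lemma 2.** *Under E3, distributions $P_n$ with slowly varying densities eventually satisfy A1–A2 for some fixed $\Lambda$, and*
$$
\rho(P_n)\to\rho_\eta=\sup_{\omega\in\mathbb R^d}\sum_{k\in\mathbb Z^p}\bigl|\hat\eta\{\omega+2\pi(k,0)\}\bigr|^2 .
$$

For continuous data, the lemma says that a kernel can be used as noise with full efficiency if and only if $|\hat\eta|\le1$. This replaces the requirement $\eta\ge0$, and it puts no limit on the order.

**Corollary 1.** *For every $r\in\mathbb N$ there is an $r$ times continuously differentiable $\eta$ that satisfies E3 and has the following properties:*

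1. *$\rho_\eta=1$.*
2. *$\int\eta(y-w)\pi(w)\,dw=\pi(y)$ for all polynomials $\pi$ of degree at most $r$.*
3. *If $q=0$, then $f_\eta(z)=f(z)$ at every lattice point. If $q\ge1$, then $f_\eta(z,\cdot)$ is the convolution of $f(z,\cdot)$ with a kernel of order greater than $r$.*

The third property corresponds to the interpolation identity of Nagler (2017, Lemma 1). There it is obtained by making $f_\eta$ flat near the lattice. Here $f_\eta$ follows polynomial trends of any prescribed degree, and no efficiency is lost.

### 4.2 Sparse cells

The error in Theorem 1 vanishes when $V\to\infty$ and $n\ge C'V\ln V$ for a large constant $C'$. The logarithm is needed for every noise density that is not a probability density.

**Theorem 3.** *Suppose that $\eta$ satisfies E3 and takes a negative value. Fix $\alpha\in(0,1)$ and a sufficiently small $\zeta>0$. There is $c>0$ such that, if $V\to\infty$ and $V\le n\le cV\ln V$, all schemes with $\lfloor\alpha n\rfloor$ outputs satisfy*
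$$
\sup_{P:\ \|Vf-1\|_\infty\le\zeta}e(T_n,P)\to1 .
$$

## 5 Rate optimality for rounded data

Let $(U,X)$ have density $f$ on the torus $[0,1)^{p+q}$, with $p\ge1$. We observe copies of $(Z,X)$, where $Z$ is the point of $\delta\mathbb Z^p$ nearest to $U$ and $1/\delta\in\mathbb N$.

**Definition 2.** *For $\beta>0$, let $r_0=\lceil\beta\rceil-1$ and*
$$
\|f\|_\beta=\max_{|a|\le r_0}\|D^af\|_\infty+\max_{|a|=r_0}\sup_{y\ne y'}\frac{|D^af(y)-D^af(y')|}{\|y-y'\|^{\beta-r_0}} .
$$
*For $\lambda>1$, the class $\mathcal H(\beta,\lambda)$ consists of all densities on the torus with $f\ge1/\lambda$ and $\|f\|_\beta\le\lambda$.*

**Theorem 4.** *Fix $\beta>0$, $\lambda>1$, and $\epsilon\in(0,1)$. Let $\delta_n\to0$ and $s_n=\max\{\delta_n,(\ln n/n)^{1/d}\}$. There are signed noise densities, schemes $T_n$ with $m=\lfloor(1-\epsilon)n\rfloor$ outputs, and $C<\infty$ such that, for all large $n$ and all $f\in\mathcal H(\beta,\lambda)$,*
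$$
e(T_n,P)\le1/n,\qquad f_\eta\in\mathcal H\{\beta,(1+\epsilon)\lambda\},\qquad\|f_\eta-f\|_\infty\le Cs_n^\beta .
$$

The triangle inequality now gives a statement about arbitrary estimators.

**Corollary 2.** *Let $\hat f$ be any estimator for $m$ continuous observations, and let $\tilde f$ be the same estimator applied to the output of $T_n$. For every seminorm $\|\cdot\|\le\|\cdot\|_\infty$, all large $n$, and all $t\ge0$,*
$$
\sup_{f\in\mathcal H(\beta,\lambda)}\Pr\nolimits_f\bigl(\|\tilde f-f\|>t+Cs_n^\beta\bigr)\le\sup_{g\in\mathcal H\{\beta,(1+\epsilon)\lambda\}}\Pr\nolimits_g\bigl(\|\hat f-g\|>t\bigr)+\frac1n .
$$

**Remark 3.** If $\delta_n=o(n^{-1/(2\beta+d)})$, then $s_n^\beta$ is negligible compared with the minimax rate $n^{-\beta/(2\beta+d)}$. Since $\epsilon$ is arbitrary, asymptotic constants are then inherited too, provided they are continuous in $\lambda$. The proof shows that one scheme serves all $\beta$ in a given compact subset of $(0,\infty)$, so adaptive estimators remain adaptive.

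We turn to lower bounds. *Independent jitter* means that one Markov kernel is applied separately to each observation. The kernel may depend on $n$ and $\delta$ and may change all coordinates. Let $Q_f$ be the law of one output.

**Theorem 5.** *There is $c=c(\beta,\lambda,d)>0$ such that, for every $\delta$, the following hold.*

1. *Two densities $f_0,f_1\in\mathcal H(\beta,\lambda)$ with $\|f_0-f_1\|_1\ge c\delta^\beta$ give the same law to $(Z,X)$.*
2. *For every independent jitter there is $f\in\mathcal H(\beta,\lambda)$ with*
$$
\Bigl|\int e^{2\pi iy_1}\,dQ_f(y)-\int e^{2\pi iy_1}f(y)\,dy\Bigr|\ge c\delta^2 .
$$

By the first part, no method avoids an error of order $\delta^\beta$. By the second, independent jitter gives the trigonometric series estimator a bias of order $\delta^2$. For $\beta>2$ and
$$
n^{-\beta/(4\beta+2d)}\ll\delta_n\ll n^{-1/(2\beta+d)},
$$
every independent jitter thus spoils the rate of a standard estimator, whereas signed noise preserves the rate of all estimators.

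On finer grids the original sample itself can be imitated, which covers all decision problems with bounded loss.

**Corollary 3.** *Let $\beta>d/2$ and $m=\lfloor(1-\epsilon)n\rfloor$. Schemes whose output is within $o(1)$ of $f^{\otimes m}$ in total variation, uniformly over $\mathcal H(\beta,\lambda)$, exist if and only if $n\delta_n^{2\beta}\to0$. Independent jitter can achieve this only if, in addition, $n\delta_n^4\to0$.*

## 6 Conclusion

Positivity of the noise density is needed only if observations are treated one at a time. Once cells contain logarithmically many observations, it can be replaced by a bound on an operator norm, and that norm determines the efficiency exactly. For smooth densities observed on a fine grid, this confirms that jittering can carry arbitrary estimators over to mixed data without loss. The noise has to be signed, and the observations have to be jittered jointly.

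Some questions remain. The densities were assumed bounded away from zero, and Sections 4 and 5 assume periodicity. We do not know the threshold in Corollary 3 for $2<\beta\le d/2$. Finally, the constants in our proofs are large, and we make no claim about performance at practical sample sizes.

## A Proofs

The constants $c,C>0$ may change from line to line. For vectors, $|\cdot|$ is the Euclidean norm and exponentials are taken componentwise.

### A.1 Proof of Lemma 1

All constants depend only on $\Gamma$ and $\gamma$. By enlarging $C$, we may assume that $\nu$ is large. Put $\pi_u(s)=1+a_u^\top(s-\mathbf 1)$.

*Step 1: a Fourier bound.* Let $s=e^{i\theta}$ with $\theta\in[-\pi,\pi]^l$. For complex $z$ we have $|1+z|\le1+\operatorname{Re}z+|z|^2/2$. Moreover, $\operatorname{Re}(s_v-1)=-|s_v-1|^2/2$ and $|s_v-1|\ge2|\theta_v|/\pi$. Hence, for any real $A$ and $\mu\ge0$ with $\Sigma(A,\mu)\succeq\gamma I$,
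$$
\sum_u\mu_u\{|\pi_u(s)|-1\}\le-\tfrac12(s-\mathbf 1)^*\Sigma(A,\mu)(s-\mathbf 1)\le-\gamma|\theta|^2/5 . \tag{2}
$$

*Step 2: typical counts.* Let $\mathcal G=\{N:\|N/\nu-\mu\|_\infty\le\tau\}$ for a small constant $\tau$, and fix $N\in\mathcal G$. For real $t$ with $|t|\le\tau$, we have $\pi_u(e^t)\in[1/2,2]$ and
$$
\frac{\pi_u(e^{t+i\theta})}{\pi_u(e^t)}=1+a_u(t)^\top(e^{i\theta}-\mathbf 1),\qquad A(t)_{vu}=\frac{A_{vu}e^{t_v}}{\pi_u(e^t)} .
$$
The function $\Psi(t)=\ln G_N(e^t)$ has $\Psi(0)=0$, gradient $A(t)N$, and Hessian $\Sigma\{A(t),N\}$. By uniform continuity we can choose $\tau$ such that
$$
(\gamma\nu/2)I\preceq\nabla^2\Psi(t)\preceq C\nu I\qquad\text{for }|t|\le\tau .
$$
Fourier inversion gives
$$
q_N(j)=\frac{e^{\Psi(t)-t^\top j}}{(2\pi)^l}\int_{[-\pi,\pi]^l}\varphi_t(\theta)e^{-i\theta^\top j}\,d\theta,\qquad\varphi_t(\theta)=\frac{G_N(e^{t+i\theta})}{G_N(e^t)} . \tag{3}
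$$
Apply (2) to $A(t)$ and $N$, and use $x\le e^{x-1}$. This yields $|\varphi_t(\theta)|\le\exp(-\gamma\nu|\theta|^2/10)$.

Suppose first that $|j-AN|\le\gamma\tau\nu/8$. The function $\Psi(t)-t^\top j$ vanishes at zero and is positive on $|t|=\tau$. It therefore has an interior minimizer, at which $\nabla\Psi(t)=j$. For this $t$ and $|\theta|\le\nu^{-2/5}$, Taylor's formula shows that the integrand in (3) equals
$$
\exp\{-\tfrac12\theta^\top\nabla^2\Psi(t)\theta+O(\nu^{-1/5})\}.
$$
This region contributes at least $c\nu^{-l/2}$ to the real part of the integral. The remaining region contributes $O\{\exp(-\gamma\nu^{1/5}/10)\}$. Thus $q_N(j)>0$.

Suppose next that $|j-AN|>\gamma\tau\nu/8$. Take $t$ in the direction of $j-AN$, with a small constant length $\tau'$. Then (3) gives
$$
|q_N(j)|\le\exp(C\nu\tau'^2-\tau'|j-AN|)\le\exp(-\tau'|j-AN|/2).
$$
Summing over these $j$ shows that the negative part of $q_N$ has mass at most $Ce^{-c\nu}$. Since $q_N$ sums to one,
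$$
\sum_j|M_A(j\mid N)-q_N(j)|\le Ce^{-c\nu},\qquad N\in\mathcal G. \tag{4}
$$

*Step 3: atypical counts.* Now let $N\sim\mathrm{Poi}(\nu\mu)$. Outside $\mathcal G$, the coefficients $q_N$ may be exponentially large, so a probability bound is not enough. For $s=e^{i\theta}$,
$$
\mathrm E\{|G_N(s)|\mathbb 1(N\notin\mathcal G)\}=\exp\Bigl[\nu\sum_u\mu_u\{|\pi_u(s)|-1\}\Bigr]\Pr(N'\notin\mathcal G),
$$
where the $N_u'$ are independent Poisson variables with means $\nu\mu_u|\pi_u(s)|$. If $|\theta|$ is below a small constant, these means are within $\nu\tau/2$ of $\nu\mu_u$. The probability is then at most $Ce^{-c\nu}$ by Chernoff's bound, and the first factor is at most one by (2). For all other $\theta$, the first factor is at most $e^{-c\nu}$ by (2). Fourier inversion yields
$$
|\mathrm E\{q_N(j)\mathbb 1(N\notin\mathcal G)\}|\le Ce^{-c\nu}\qquad\text{for all }j. \tag{5}
$$

*Step 4: conclusion.* We have $\mathrm EG_N(s)=\exp\{\nu(A\mu)^\top(s-\mathbf 1)\}$. Hence $\mathrm Eq_N(j)=\mathrm{Poi}(\nu A\mu)(j)$. Together with (4) and (5), this gives
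$$
\mathrm EM_A(j\mid N)\ge\mathrm{Poi}(\nu A\mu)(j)-Ce^{-c\nu}\qquad\text{for all }j.
$$
Sum the shortfall over the polynomially many $j$ with $\|j\|_\infty\le2\Gamma^3\nu$. The other $j$ have total Poisson mass at most $Ce^{-c\nu}$, because $(A\mu)_v\le\Gamma^3$. This proves the lemma. ∎

### A.2 Proof of Theorem 1

Choose $\tau>0$ with $(1+\tau)^5(1-\epsilon)\le1-\epsilon/2$, and put $\Lambda'=\Lambda+2$.

*Step 1: discretization from below.* Divide each cell into subcubes of side $1/R$. Let $\underline\eta(y\mid w)$ be the infimum of $\eta$ over the pair of subcubes containing $y$ and $w$, and put $\underline f=\int\underline\eta(\cdot\mid w)\,dP(w)$. Then $0\le\eta-\underline\eta\le2\Lambda/R$, and both functions vanish for $\|y-w\|\ge\Lambda'$. By A1–A2,
$$
\int(\eta-\underline\eta)(y\mid w)\,dy\le C/R,\qquad0\le f_\eta-\underline f\le Cf_\eta/R .
$$
The Cauchy–Schwarz inequality gives
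$$
\int\{(\eta-\underline\eta)^*\phi\}^2\,dP\le(C/R)^2\int\phi^2f_\eta .
$$
Since $\rho(P)\ge1$, we can fix $R$, independently of $P$, such that $\underline f\ge f_\eta/2$, $\int(\eta-\underline\eta)\,dy\le\tau(1+\tau)^{-3}$, and
$$
\int(\underline\eta^*\phi)^2\,dP\le(1+\tau)\rho(P)\int\phi^2\underline f\qquad\text{for all }\phi. \tag{6}
$$

*Step 2: Poissonization.* Put $n_1=n/(1+\tau)^2$, $n_2=\tau n_1$, and $m'=(1+\tau)\alpha n$. A Poisson variable with mean $n_1+n_2=n/(1+\tau)$ exceeds $n$ with probability at most $e^{-cn}$. Up to this error, the sample therefore provides two independent Poisson processes with intensities $n_1P$ and $n_2P$.

Replace each point $w$ of the second process by a draw from the subprobability density $(m'/n_2)(\eta-\underline\eta)(\cdot\mid w)$, and delete it with the remaining probability. The result is a Poisson process with intensity $m'(f_\eta-\underline f)$. It remains to obtain intensity $m'\underline f$ from the first process.

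*Step 3: blocks.* Choose $b\in\mathbb N$ with $(1+2\Lambda'/b)^d\le1+\tau$. In each coordinate, consider all intervals $[t,t+b)$ with integer $t$ that meet the domain, and their enlargements $[t-\Lambda',t+b+\Lambda')$. Intersect both with the domain. In the periodic case take $t$ modulo $L_j$; if $L_j\le b+2\Lambda'$, use instead the whole circle as the only interval and its own enlargement. Products of intervals are called *blocks*, and the corresponding products of enlargements are their *windows*.

There are at most $CV$ blocks. Every point lies in exactly $J$ blocks and at most $J^+$ windows, where $1\le J^+/J\le1+\tau$ and $J^+\le C$.

Assign each point of the first process to at most one window containing it, choosing each with probability $1/J^+$. The windows then carry independent Poisson processes with intensity $(n_1/J^+)P$.

Fix a block. Let $u$ run through the subcubes of its window and $v$ through the subcubes of the block. Define
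$$
\nu=\frac{n_1}{J^+V},\qquad\mu_u=VP(u),\qquad\kappa=\frac{m'J^+}{n_1J},\qquad A_{vu}=\kappa\int_v\underline\eta(y\mid u)\,dy .
$$
The counts in the window have law $\mathrm{Poi}(\nu\mu)$, and $\nu(A\mu)_v=(m'/J)\int_v\underline f$. Also $\alpha\le\kappa\le(1+\tau)^4\alpha$.

Apply (6) to a function supported on the block that equals $\phi_v$ on $v$. This gives
$$
\sum_u\mu_u(A^\top\phi)_u^2\le\kappa(1+\tau)\rho(P)\sum_v(A\mu)_v\phi_v^2\le(1-\epsilon/2)\sum_v(A\mu)_v\phi_v^2 .
$$
By A2, $(A\mu)_v\ge\alpha R^{-d}/(2\Lambda)$. Hence $\Sigma(A,\mu)\succeq\gamma I$ with $\gamma=\epsilon\alpha R^{-d}/(4\Lambda)$. The dimensions and entries of $A$ and $\mu$ are bounded by constants, $\nu\ge cn/V$, and $A$ does not depend on $P$.

Apply $M_A$ to the counts, and scatter the resulting points uniformly in their subcubes. The function $\underline f$ is constant on subcubes. By Lemma 1, we thus obtain a Poisson process on the block with intensity $(m'/J)\underline f$, up to an error $Ce^{-cn/V}$.

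*Step 4: superposition.* The blocks are treated independently and cover each point $J$ times. Adding their outputs to that of Step 2 gives a Poisson process with intensity $m'f_\eta$, up to an error $CVe^{-cn/V}$. Such a process has at least $m$ points with probability at least $1-Ce^{-cn}$. Return $m$ of them, chosen at random and in random order. Whenever a step is impossible, return an arbitrary output. ∎

### A.3 Proof of Theorem 2

We suppress the index $n$. We have $\eta^*1=1$ and $\int\eta^*\phi\,dP=\int\phi f_\eta$. Because $\rho>1$, the supremum defining $\rho(P)$ may therefore be restricted to functions with $\int\phi f_\eta=0$. Choose such a $\phi$ with $\int\phi^2f_\eta=1$ and $\int(\eta^*\phi)^2\,dP\to\rho$. Put
$$
\psi=\frac{\eta^*\phi}{\|\eta^*\phi\|_{L_2(P)}},\qquad\chi=\frac1{f_\eta}\int\eta(\cdot\mid w)\psi(w)\,dP(w).
$$
The Cauchy–Schwarz inequality, E1–E2, and A1–A2 give $\|\psi\|_\infty+\|\chi\|_\infty\le C\sqrt V=o(\sqrt n)$. Both functions are centered, under $P$ and $f_\eta$, respectively. By duality, $\int\chi^2f_\eta\le\rho(P)$. Conversely, $\int\chi\phi f_\eta\to\sqrt\rho$. Thus $\int\chi^2f_\eta\to\rho$.

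Let $dP'=(1+\psi/\sqrt n)\,dP$. The corresponding target is $f_\eta'=(1+\chi/\sqrt n)f_\eta$. By Lindeberg's theorem, the log-likelihood ratios of the two input samples and of the two target samples are asymptotically $\mathcal N(-\sigma^2/2,\sigma^2)$, with $\sigma^2=1$ and $\sigma^2=\alpha\rho$, respectively. The total variation distances therefore tend to $2\Phi(1/2)-1$ and $2\Phi(\sqrt{\alpha\rho}/2)-1$. A Markov kernel cannot increase total variation, so the triangle inequality gives the claim. ∎

### A.4 Proofs of Lemma 2 and Corollary 1

By E3 and slow variation, $f_\eta(y)/f(w)\to1$ uniformly over pairs at bounded distance. This gives A2, and A1 holds because $Vf$ is bounded.

The number $\rho(P)$ is the squared norm of the integral operator between $L_2(dw)$ and $L_2(dy)$ with kernel $\eta(y-w)\{f(w)/f_\eta(y)\}^{1/2}$. By Schur's test, deleting the square root changes the norm by $o(1)$.

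The resulting operator maps the character $e^{i\omega^\top w}$ to
$$
\sum_{k\in\mathbb Z^p}\hat\eta\{\omega+2\pi(k,0)\}\,e^{i\{\omega+2\pi(k,0)\}^\top y}.
$$
Distinct characters have orthogonal images. The squared norm is therefore the supremum of the sum in Lemma 2 over $\omega\in(2\pi/L)\mathbb Z^d$. By Parseval's identity, this sum equals
$$
\int_{[0,1)^d}\Bigl|\int\eta(y-w)e^{i\omega^\top w}\,dw\Bigr|^2dy,
$$
which is continuous in $\omega$. Letting $L\to\infty$ proves the lemma.

For the corollary, we use the scaling functions of Daubechies (1992, Chapters 6 and 7). For every $r$ there is a compactly supported $\varphi\in C^r(\mathbb R)$ with orthonormal integer translates and $\hat\varphi(0)=1$, whose Fourier transform has zeros of order greater than $r$ at $2\pi\mathbb Z\setminus\{0\}$.

Let $\eta_1$ be the autocorrelation of $\varphi$, which is the interpolating function of Deslauriers and Dubuc (1989). Orthonormality gives
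$$
\eta_1(k)=\mathbb 1(k=0)\ \text{ for }k\in\mathbb Z,\qquad\hat\eta_1=|\hat\varphi|^2\ge0,\qquad\sum_k\hat\eta_1(\omega+2\pi k)=1 .
$$
It follows that $\sum_k\hat\eta_1(\omega+2\pi k)^2\le1$, with equality at zero, and that $\hat\eta_1(\omega)=1+O(|\omega|^{r+1})$. By Poisson summation, $\eta_1$ reproduces polynomials of degree at most $r$, both under lattice sums and under convolution. Take $\eta(y)=\prod_j\eta_1(y_j)$. ∎

### A.5 Proof of Theorem 3

*Step 1: a product submodel.* Choose a small neighborhood $B$ of zero in $\mathbb Z^p\times\mathbb R^q$ and a ball $B'\subset\mathbb R^d$ such that $\eta(y-w)<0$ on $B'\times B$. Take $D\ge cV$ integer translates $(B_i,B_i')$, so far apart that $B_i'$ is out of reach of $B_j$ for $j\ne i$.

For $\theta\in[-\zeta/3,\zeta/3]^D$, let $\tilde P_\theta$ be the measure with density $V^{-1}(1+\sum_i\theta_i\mathbb 1_{B_i})$. Its normalization belongs to the class in the theorem. For small $\zeta$, all targets in this class are positive.

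Suppose that a scheme has maximal error $e_n$. From a Poisson process with intensity $3n\tilde P_\theta$, extract independent processes with intensities $2n\tilde P_\theta$ and $(\alpha n/2)\tilde P_\theta$. Feed $n$ points of the first into the scheme, and keep as many outputs as the second has points. Up to an error $e_n+o(1)$, this yields a Poisson process with intensity $(\alpha n/2)\int\eta(\cdot-w)\,d\tilde P_\theta(w)$.

In the input process, the counts in the $B_i$ are sufficient for $\theta$. They are independent with laws $\mathrm{Poi}\{\nu(1+\theta_i)\}$, where $\nu$ is a constant multiple of $n/V$. In the target process, the counts in the $B_i'$ are independent with laws $\mathrm{Poi}\{\nu(a-b\theta_i)\}$. Here $a,b>0$ are constants with $a>b\zeta/3$.

*Step 2: one site.* Suppose that a Markov kernel maps $\mathrm{Poi}\{\nu(1+t)\}$ to within $\xi$ of $\mathrm{Poi}\{\nu(a-bt)\}$ for all $|t|\le\zeta/3$. The probability that it returns zero is
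$$
F(t)=e^{-\nu(1+t)}\sum_kc_k\frac{\{\nu(1+t)\}^k}{k!},\qquad c_k\in[0,1].
$$
The entire function $H(t)=F(t)-e^{-\nu(a-bt)}$ satisfies $|H|\le\xi$ on $[-\zeta/3,\zeta/3]$, and $|H|\le2e^{C\nu}$ on the disc $|t|\le4a/b$. At $t_1=2a/b$ we have $F(t_1)\le1$, so $|H(t_1)|\ge e^{a\nu}-1\ge c$.

Apply the two-constants theorem (Ransford, 1995, Section 4.3) on the disc with the segment removed. It gives
$$
|H(t_1)|\le\xi^\omega(2e^{C\nu})^{1-\omega},
$$
where $\omega\in(0,1)$ is the harmonic measure of the segment seen from $t_1$. Since $n\ge V$, we conclude that $\xi\ge\xi_0:=e^{-Cn/V}$.

By the randomization criterion (Le Cam, 1986, Chapter 2), the smallest uniform total variation error of such a kernel equals the supremum of the difference in Bayes risks. The supremum runs over finitely supported priors and finite decision problems with losses in $[0,1]$. Hence there is such a problem whose Bayes risks, based on one input count and one target count, satisfy $r_{\rm in}-r_{\rm out}\ge\xi_0/2$.

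*Step 3: many sites.* We add up the losses over sites, as in the product lower bounds of Axelrod et al. (2022). Draw the $\theta_i$ independently from the prior of Step 2. Applied to the target counts, the sitewise Bayes rule has total loss $Dr_{\rm out}+O_p(\sqrt D)$.

Now consider any randomized decisions based on the input. Conditionally on the input and the decisions, the $\theta_i$ are independent, and the law of $\theta_i$ depends only on the $i$th count. The total loss is thus within $O_p(\sqrt D)$ of its conditional mean. This mean is at least the sum of the minimal posterior losses, which are *iid* with expectation $r_{\rm in}$. The total loss is therefore at least $Dr_{\rm in}-O_p(\sqrt D)$.

If $n\le cV\ln V$ with $c$ small, then $D\xi_0^2\to\infty$. The event that the sitewise rule has total loss below $D(r_{\rm in}+r_{\rm out})/2$ then has probability tending to one for the target process, and to zero for the simulated one. Hence $e_n\to1$. ∎

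### A.6 Proof of Theorem 4

View all functions as periodic on $\mathbb R^d$, and put $r=\lceil\beta\rceil$.

*Step 1: spline jitter.* Let $B$ and $B^+$ be the densities of sums of $r+1$ and $r+2$ independent uniform vectors on $[-\delta/2,\delta/2]^p$. They act by convolution in the first $p$ coordinates. Jittering $Z$ with $B$ gives the density
$$
Sf(u,x)=\sum_{z\in\delta\mathbb Z^p}B(u-z)\int_{z+[-\delta/2,\delta/2]^p}f(u',x)\,du' .
$$
The Fourier transform of $B$ has zeros of order at least $r+1$ at the nonzero points of the dual lattice. By Poisson summation, $S\pi=B^+*\pi$ for all polynomials $\pi$ of degree at most $r$. Both operators are averages over distances $O(\delta)$. Subtracting a Taylor polynomial therefore gives
$$
Sf=B^+*f+\Delta,\qquad\|\Delta\|_\infty\le C\lambda\delta^\beta . \tag{7}
$$

*Step 2: a signed correction.* Fix a small $\tau>0$ and a large $M\ge1/\tau$. Define $h$ by $1/h=\lfloor1/(Ms_n)\rfloor$. For large $n$, we have $Ms_n\le h\le2Ms_n$ and $\delta/h\le\tau$.

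We want a kernel $K$ such that $K*B^+$ has mass one and vanishing moments of orders $1,\dots,r$. This prescribes the moments $m_a$ of $K$ through the Taylor coefficients of $1/\widehat{B^+}$. In particular, $m_0=1$ and $|m_a|\le C\delta^{|a|}$.

Let $\varphi$ be a smooth probability density supported in $[-\tau,\tau]^d$. Let $\psi_a$ be fixed smooth functions supported in $[-1,1]^d$, with $\int\psi_a(y)y^{a'}dy=\mathbb 1(a=a')$ for $|a|,|a'|\le r$. Put
$$
K_0=\varphi+\sum_{1\le|a|\le r}\Bigl\{m_ah^{-|a|}-\int\varphi(y)y^a\,dy\Bigr\}\psi_a,\qquad K=h^{-d}K_0(\cdot/h).
$$
Then $K$ has the required moments. The coefficients in braces are $O(\tau)$, so $\|K\|_1\le1+C\tau$. The derivatives of $K_0$ up to order $r$ are bounded by a constant $C_\tau$ that does not depend on $M$ or $n$.

Take the additive noise $\eta=K*B$. By (7),
$$
f_\eta=K*Sf=K*B^+*f+K*\Delta .
$$
The moment conditions and Taylor's formula give $\|f_\eta-f\|_\infty\le C\lambda h^\beta$. The derivative bounds give $\|K*\Delta\|_\beta\le C_\tau h^{-\beta}\|\Delta\|_\infty$. Thus
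$$
\|f_\eta\|_\beta\le(1+C\tau+C_\tau M^{-\beta})\lambda .
$$
Choose $\tau$ small and then $M$ large. As $h\to0$, it follows that $f_\eta\in\mathcal H\{\beta,(1+\epsilon)\lambda\}$ for large $n$.

*Step 3: sampling.* The Cauchy–Schwarz inequality and $|\eta|\le|K|*B$ give
$$
\int(\eta^*\phi)^2\,dP\le\|K\|_1\int\phi^2\,(|K|*Sf)\le\|K\|_1^2\{1+o(1)\}\int\phi^2f_\eta,
$$
uniformly over $\mathcal H(\beta,\lambda)$. For small $\tau$ and large $n$, we therefore have $(1-\epsilon)\rho(P)\le1-\epsilon/2$.

Rescale the torus by $1/h$, so that $V=h^{-d}\le n/(M^d\ln n)$. Every cell has probability at most $2^p\lambda/V$. Conditions E1–E2 and A1–A2 hold with a constant $\Lambda$ that does not depend on $M$ or $n$. Theorem 1 gives an error of at most $Cn^{1-cM^d}$. This is below $1/n$ when $M$ and $n$ are large. ∎

### A.7 Proofs of Theorem 5 and Corollary 3

For the first part of the theorem, take $f_0=1$ and $f_1=1+a\delta^\beta\cos(2\pi u_1/\delta)$ with a small constant $a$. Both densities lie in $\mathcal H(\beta,\lambda)$, and the cosine integrates to zero over every rounding interval.

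The second part is an argument of Korovkin's type. Let $f^{(t)}=1+a\cos\{2\pi(u_1-t)\}$, again with $a$ small. Let $Y$ be the jittered observation, and let $\mathrm E_0$ denote expectation under the uniform density. Then
$$
\int_0^1e^{-2\pi it}\int e^{2\pi iy_1}\,dQ_{f^{(t)}}(y)\,dt=\frac a2\,\mathrm E_0e^{2\pi i(Y_1-U_1)} .
$$
Under $\mathrm E_0$, the rounding error $U_1-Z_1$ is uniform on $[-\delta/2,\delta/2]$ and independent of $(Z,X,Y)$. The right-hand side thus has modulus at most
$$
\frac a2\,\frac{\sin(\pi\delta)}{\pi\delta}\le\frac a2-c\delta^2 .
$$
With $f^{(t)}$ in place of $Q_{f^{(t)}}$, the left-hand side equals $a/2$. Some $t$ therefore satisfies the claim.

We turn to the corollary. If $n\delta_n^{2\beta}\to0$ and $\beta>d/2$, then $ns_n^{2\beta}\to0$. Theorem 4 and $f\ge1/\lambda$ give
$$
\|f_\eta^{\otimes m}-f^{\otimes m}\|_{\mathrm{TV}}\le C\sqrt n\,s_n^\beta\to0 .
$$
Conversely, two $m$-fold product measures can merge in total variation only if the Hellinger distance between their factors is $o(m^{-1/2})$. The same must then hold for the total variation distance between the factors. Every scheme has the same output law under $f_0$ and $f_1$, which forces $n\delta_n^{2\beta}\to0$. For independent jitter, the second part of Theorem 5 likewise forces $n\delta_n^4\to0$. ∎
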